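\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Path Covers and Distance-Based Leader Selection\\ in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distances between the agents and the leaders of a diffusively coupled network certify a lower bound on the rank of its controllability matrix, valid for all positive coupling weights. We ask how many leaders this certificate needs, and how many of them are superfluous. For every connected undirected graph, we show that the least number of leaders that certifies rank $k$ lies between $p_k$ and $p_k+c$. Here $p_k$ is the least number of disjoint paths covering $k$ nodes, and $c$ is the cycle rank. We then show that certifying complete controllability takes at most $c$ more leaders than achieving it for all positive weights. Both upper bounds are attained for every $c$. We also give a polynomial-time algorithm that exceeds the least number of certifying leaders by at most $4c$, and is therefore exact on trees. Our main result strengthens both sides of the recently proved cycle rank inequality between the metric dimension and the zero forcing number.
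\end{abstract}

\section{Introduction}
Many engineered and natural systems consist of agents that move toward the states of their neighbors. Such a system is usually steered through a few agents, called leaders, and its coupling strengths are rarely known exactly. One would therefore like to choose few leaders, using only the interaction graph, so that controllability holds whatever the weights are. This note determines, up to an additive term, how many leaders a connected undirected network needs when the guarantee is to come from graph distances.

Controllability has been related to the interaction graph through \emph{equitable partitions} (e.g., \cite{Rahmani}), \emph{matchings} (e.g., \cite{Liu}), \emph{zero forcing} (e.g., \cite{MZC}), and \emph{distances} (e.g., \cite{Zhang,YAE,Waarde}); see \cite{Survey} for a recent survey. Yaz{\i}c{\i}o\u{g}lu, Abbas, and Egerstedt \cite{YAE} bounded the rank of the controllability matrix from below by the length $\delta_{\mathcal L}$ of a longest pseudo-monotonically increasing (PMI) sequence of distance vectors. They proposed choosing a smallest leader set $\mathcal L$ with $\delta_{\mathcal L}\ge k$, and solved an instance by exhaustive search. We write $m_k$ for the size of such a set. Later work gave a greedy selection heuristic and analyzed paths and cycles \cite{Shabbir}. For a graph on $n$ nodes, $m_n$ is at least the metric dimension $\dim(\mathcal G)$, by an observation in \cite{YAE}, and at least the zero forcing number $Z(\mathcal G)$ \cite{YSAK}. To our knowledge, it has not been asked how far $m_n$ can exceed the number of leaders that the network really needs.

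The closest results concern the metric dimension. Eroh, Kang, and Yi \cite{EKY} conjectured that every connected graph of cycle rank $c$ satisfies
\begin{equation}\label{crc}
\dim(\mathcal G)\le Z(\mathcal G)+c .
\end{equation}
This was proved with $6c$ in place of $c$ in \cite{BDPP}, and recently in full in \cite{CRC}. Other distance-based covering numbers are bounded using the cycle rank in \cite{CFH}. Inequality (\ref{crc}) gives no upper bound on $m_n$. In fact, we show that $m_n$ can grow linearly with $n$ while $\dim(\mathcal G)=Z(\mathcal G)=2$.

Our main result is that every connected undirected graph satisfies
\[
p_k\le m_k\le p_k+c \qquad (1\le k\le n),
\]
where $p_k$ is the least number of disjoint paths covering at least $k$ nodes (Theorem~\ref{main}). The paths need not be shortest or even induced. The key step uses the Hobby--Rice theorem \cite{HR}: after at most $c$ cuts, the pieces of any family of disjoint paths can be oriented so that their first nodes, taken as leaders, place all covered nodes in one PMI sequence (Section~\ref{sec:main}). This implies (\ref{crc}), with $\dim(\mathcal G)$ raised to $m_n$ and $Z(\mathcal G)$ lowered to $p_n$. Section~\ref{sec:alg} gives a polynomial-time algorithm that uses at most $m_k+4c$ leaders.

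As an application, Section~\ref{sec:cost} compares $m_n$ with the least number $\sigma$ of leaders that make the network controllable for all positive weights. We prove that $m_n\le\sigma+c$, and that equality occurs for every $c$. Section~\ref{sec:conc} concludes the note.

\section{Preliminaries}
\subsection{Graph Theory}
Throughout, $\mathcal G=(V,E)$ is a simple connected undirected graph with $n\ge2$ nodes, and $\dist(i,j)$ is the number of edges on a shortest path between $i$ and $j$. The \emph{cycle rank} is
\[
c=|E|-n+1 .
\]
A \emph{path family} is a collection of node-disjoint paths, where a single node counts as a path. For $1\le k\le n$, let $p_k$ be the least number of paths in a family that covers at least $k$ nodes.

Suppose that each edge has been given an orientation. For $\phi:V\to\mathbb R$ and an edge $e$ from $i$ to $j$, put $(\nabla\phi)_e=\phi(j)-\phi(i)$. A spanning tree determines $c$ fundamental cycles. Let $C$ be the $c\times|E|$ matrix whose rows are their signed incidence vectors, and let $C_e$ be the column of $e$. By Kirchhoff's voltage law, for $y\in\mathbb R^E$,
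\begin{equation}\label{kvl}
y=\nabla\phi\text{ for some }\phi\iff Cy=0 .
\end{equation}

The \emph{metric dimension} $\dim(\mathcal G)$ is the least size of a node set to which no two nodes have the same vector of distances. In \emph{zero forcing}, a colored node with exactly one uncolored neighbor colors that neighbor. The least size of an initial set that eventually colors $V$ is $Z(\mathcal G)$ \cite{AIM}. The chains of forces partition $V$ into $Z(\mathcal G)$ induced paths \cite{Barioli}, so $p_n\le Z(\mathcal G)$.

\subsection{Leader-Follower Networks}
Given positive edge weights $w$, let $L$ be the weighted Laplacian, so that $(Lx)_i=\sum_{j:\{i,j\}\in E}w(i,j)(x_i-x_j)$. For leaders $\mathcal L=\{l_1,\dots,l_m\}$, let the $j$th column of $B$ be the unit vector of $l_j$. The dynamics and the controllability matrix are
\[
\dot x=-Lx+Bu,\quad
\Gamma=\begin{bmatrix}B&-LB&\cdots&(-L)^{n-1}B\end{bmatrix}.
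\]

The \emph{distance-to-leaders (DL) vector} of node $i$ is $d_i=(\dist(i,l_1),\dots,\dist(i,l_m))$. Following \cite{YAE}, $(d_{i_1},\dots,d_{i_k})$ is a \emph{PMI sequence} if each position $q$ has an index $\alpha(q)$ with
\begin{equation}\label{pmi}
\dist(i_q,l_{\alpha(q)})<\dist(i_r,l_{\alpha(q)})\quad\text{for all }r>q .
\end{equation}
Let $\delta_{\mathcal L}$ be the greatest length of such a sequence. The main theorem of \cite{YAE} states that $\rank(\Gamma)\ge\delta_{\mathcal L}$ for all positive weights. The leader selection problem posed there has the optimal value
\begin{equation}\label{mk}
m_k=\min\{|\mathcal L|:\ \delta_{\mathcal L}\ge k\}.
\end{equation}
If $\delta_{\mathcal L}=n$, then the DL vectors are distinct \cite{YAE}, and $\mathcal L$ is a zero forcing set \cite{YSAK}. Hence
\begin{equation}\label{known}
m_n\ge\max\{\dim(\mathcal G),Z(\mathcal G)\}.
\end{equation}

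\section{Path Covers and PMI Sequences}\label{sec:main}
In this section, we pass from path families to PMI sequences and back. We begin with the object used in the first direction.

\begin{definition}[Height Function]
A \emph{height function} for a path family $\mathcal Q$ is a map $\phi:V\to\mathbb R$ such that
\begin{enumerate}
\item along each path of $\mathcal Q$, read from one of its ends (the \emph{lower end}), $\phi$ increases by exactly $1$ at every step;
\item $|\phi(i)-\phi(j)|<1$ for every edge $\{i,j\}\in E$ that is not an edge of a path of $\mathcal Q$.
\end{enumerate}
\end{definition}

\textit{Example --} Take the path $1,2,\dots,7$ and add the edge $\{2,6\}$. The family consisting of $(1,2,3)$ and $(7,6,5,4)$ has the height function
\[
(\phi(1),\dots,\phi(7))=\left(0,1,2,\tfrac52,\tfrac32,\tfrac12,-\tfrac12\right).
\]
Let the lower ends $1$ and $7$ be the leaders. Sorting the nodes by height gives $7,1,6,2,5,3,4$, with DL vectors
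\[
(3,\underline0),\ (\underline0,3),\ (2,\underline1),\ (\underline1,2),\ (3,\underline2),\ (\underline2,3),\ (3,\underline3).
\]
The underlined entries satisfy (\ref{pmi}). The first lemma shows that this always happens.

\begin{lem}\label{height}
Let $\phi$ be a height function for $\mathcal Q$, and let $\mathcal L$ consist of the lower ends of the paths. Then the DL vectors of the covered nodes, listed in any order of nondecreasing $\phi$, form a PMI sequence.
\end{lem}
\begin{proof}
Let $i$ precede $j$, and let $l$ be the lower end of the path containing $i$. Since $\phi$ changes by at most $1$ across every edge,
\[
\dist(l,i)\le\phi(i)-\phi(l)\le\phi(j)-\phi(l)\le\dist(l,j).
\]
Suppose that equality holds throughout. Then $\phi$ increases by $1$ across every edge of a shortest path from $l$ to $j$. All these edges belong to $\mathcal Q$, so $j$ lies on the same path of $\mathcal Q$ as $l$ and $i$. Now $\phi(i)=\phi(j)$ gives $i=j$, a contradiction. Thus $\dist(l,i)<\dist(l,j)$, and the leader $l$ satisfies (\ref{pmi}) for $i$.
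\end{proof}

When working with a given path family $\mathcal P$, we orient the edges of each of its paths from one end to the other, and the remaining edges arbitrarily. To \emph{cut} an edge is to remove it from its path, but not from $\mathcal G$. A cut adds one path to the family and leaves the covered nodes unchanged.

\begin{lem}\label{perturb}
Let $\mathcal P$ be a path family. Let $y\in[-1,1]^E$ vanish outside the edges of $\mathcal P$ and satisfy $Cy=0$. Suppose that $\mathcal Q$ is obtained from $\mathcal P$ by cuts, and that on the edges of each path of $\mathcal Q$ either $y\equiv1$ or $y\equiv-1$. Then $\mathcal Q$ has a height function $\phi$ with $\nabla\phi=y$ on the edges of $\mathcal Q$.
\end{lem}
\begin{proof}
By (\ref{kvl}), $y=\nabla\phi_0$ for some $\phi_0$. Define $\psi$ to be zero at the uncovered nodes and at the first node of each path of $\mathcal P$. Along each such path, let $\psi$ change by $y_e$ across a cut edge $e$, and by zero across an uncut edge. Then $|\psi|\le n-1$. Put $\phi=\phi_0-\psi/(2n)$.

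On the edges of $\mathcal Q$, we have $\nabla\phi=y$. On a cut edge, $|(\nabla\phi)_e|=(1-\frac1{2n})|y_e|<1$. On any other edge $y_e=0$, so $|(\nabla\phi)_e|\le(n-1)/n<1$.
\end{proof}

It remains to satisfy the $c$ equations $Cy=0$ with few changes of sign along the paths. We use the following consequence of the Borsuk--Ulam theorem, familiar from necklace splitting \cite{AW}.

\smallskip\noindent\textbf{Hobby--Rice Theorem} \cite{HR}\textbf{.}
\emph{For every integrable $g:[0,N]\to\mathbb R^c$, there is a step function $s:[0,N]\to\{-1,1\}$ with at most $c$ sign changes such that $\int_0^N s(t)g(t)\,dt=0$.}

\begin{lem}\label{cut}
Every path family $\mathcal P$ can be turned, by at most $c$ cuts, into a path family that has a height function.
\end{lem}
\begin{proof}
List the edges of $\mathcal P$ as $e_1,\dots,e_N$, one path after another, in order along each path. If $N=0$, take $\phi=0$. Otherwise, let $g(t)=C_{e_a}$ for $t\in(a-1,a]$, and take $s$ from the Hobby--Rice theorem, with $s\equiv1$ if $c=0$. Put
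\[
y_{e_a}=\int_{a-1}^a s(t)\,dt ,
\]
and let $y$ vanish on all other edges. Then $y\in[-1,1]^E$ and $Cy=\int_0^N s(t)g(t)\,dt=0$.

Cut $e_a$ whenever $s$ changes sign at a point of $(a-1,a]$. This makes at most $c$ cuts. If a resulting path has the edges $e_a,\dots,e_b$, then $s$ does not change sign in $(a-1,b]$. Hence $y$ is identically $1$ or identically $-1$ on that path, and Lemma~\ref{perturb} applies.
\end{proof}

For the opposite direction, we must extract disjoint paths from a PMI sequence, although the shortest paths behind (\ref{pmi}) may overlap. We use the classical relation between disjoint paths and the orders of minors of a generic transfer matrix \cite{Woude}, and we prove the part that is needed.

Let $\mathcal O$ be the ring of real rational functions of $t$ with no pole at $0$. The \emph{order} of an element is its order of vanishing at $0$, which is infinite for the zero function. The nonzero ideals of $\mathcal O$ are $t^h\mathcal O$, $h\ge0$.

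\begin{lem}\label{minor}
Let $f_1,\dots,f_k\in\mathcal O^m$, $k\ge1$, be nonzero row vectors, none of which is an $\mathcal O$-linear combination of the later ones. Then there is a nonempty $J\subseteq\{1,\dots,k\}$ such that the matrix with rows $f_q$, $q\in J$, has full row rank, and all its $|J|\times|J|$ minors have order at least $k-|J|$.
\end{lem}
\begin{proof}
We use induction on $k$. Write $f_k=t^hg$, where $g\in\mathcal O^m$ has an entry of order zero. If $h\ge k-1$, take $J=\{k\}$. This includes the case $k=1$.

Let $h<k-1$. Multiplying all rows on the right by a matrix invertible over $\mathcal O$ preserves the hypothesis and, by the Cauchy--Binet formula, the conclusion. So we may assume that $g=(0,\dots,0,1)$. Let $\Lambda_q$ be the $\mathcal O$-span of $f_q,\dots,f_k$. Then
\[
\Lambda_q\cap\mathcal Og=t^{h_q}\mathcal Og,\qquad 0\le h_1\le\dots\le h_k=h .
\]
The set $H=\{q<k:h_q=h_{q+1}\}$ therefore has at least $k-1-h\ge1$ elements.

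Let $\bar f_q$ be $f_q$ without its last entry. For $q\in H$, the vector $\bar f_q$ is not in the $\mathcal O$-span of $\bar f_{q+1},\dots,\bar f_k$. Otherwise, some $f\in\Lambda_{q+1}$ would satisfy
\[
f_q-f\in\Lambda_q\cap\mathcal Og=\Lambda_{q+1}\cap\mathcal Og,
\]
which gives $f_q\in\Lambda_{q+1}$, contrary to the hypothesis.

The induction hypothesis thus applies to $(\bar f_q)_{q\in H}$ and yields a set $J'\subseteq H$. Put $J=J'\cup\{k\}$. Since $f_k=(0,\dots,0,t^h)$, the nonzero maximal minors for $J$ are, up to sign, $t^h$ times those for $J'$. So one of them exists, and each has order at least $h+|H|-|J'|\ge k-|J|$.
\end{proof}

\begin{theorem}\label{main}
Let $\mathcal G$ be a connected undirected graph with $n$ nodes and cycle rank $c$. Then, for every $k\in\{1,\dots,n\}$,
\begin{equation}\label{maineq}
p_k\le m_k\le p_k+c .
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{cut} to $p_k$ disjoint paths that cover at least $k$ nodes. By Lemma~\ref{height}, the lower ends of the resulting paths form a set $\mathcal L$ with $|\mathcal L|\le p_k+c$ and $\delta_{\mathcal L}\ge k$.

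For the lower bound, let $\mathcal L$ have $m=m_k$ elements, and let $(d_{i_1},\dots,d_{i_k})$ be a PMI sequence. Choose positive numbers $A_{ij}$, one for each \emph{ordered} pair of adjacent nodes, that are algebraically independent over $\mathbb Q$. Let the other entries of $A$ be zero, and put
\[
R=(I-tA)^{-1}=I+tA+t^2A^2+\cdots .
\]
The entry $R_{ij}\in\mathcal O$ has order $\dist(i,j)$. Let $f_q$ be row $i_q$ of $RB$. By (\ref{pmi}), entry $\alpha(q)$ of $f_q$ has smaller order than the same entry of any $\mathcal O$-linear combination of the later rows. Lemma~\ref{minor} therefore gives sets $X\subseteq V$ and $Y\subseteq\mathcal L$, of a common size $r$, such that $\det R[X,Y]$ is nonzero and has order at least $k-r$.

By Jacobi's identity,
\[
\det R[X,Y]=\pm\frac{\det\,(I-tA)[V\setminus Y,\,V\setminus X]}{\det(I-tA)},
\]
and the denominator has order zero. The nonzero terms of the numerator correspond to the bijections $\pi:V\setminus Y\to V\setminus X$ that send each node to itself or to a neighbor. If $\pi$ moves $\nu(\pi)$ nodes, its term is
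\[
\pm\, t^{\nu(\pi)}\prod_{i:\,\pi(i)\ne i}A_{i,\pi(i)} .
\]
Different bijections give different monomials in the entries of $A$, so no terms cancel. Hence such a bijection exists, and each one satisfies $\nu(\pi)\ge k-r$.

Choose $\pi$ with $\nu(\pi)$ minimal. It has no cycle of length at least two, because such a cycle could be replaced by fixed points. Following $\pi$ from each node of $X$ until $Y$ is reached thus gives $r$ disjoint paths with $\nu(\pi)$ edges in total. A node of $X\cap Y$ gives a one-node path. These paths cover $\nu(\pi)+r\ge k$ nodes, so $p_k\le r\le m_k$.
\end{proof}

For a tree, Theorem~\ref{main} gives $m_k=p_k$ for every $k$. For a general connected graph, combining it with (\ref{known}) gives
\begin{equation}\label{chain}
\dim(\mathcal G)\le m_n\le p_n+c\le Z(\mathcal G)+c .
\end{equation}
The outer inequality is (\ref{crc}), proved in \cite{CRC}. We next show that the middle inequality is tight, and that each of the other two can have a gap proportional to $c$.

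\begin{prop}\label{examples}
\begin{enumerate}
\item For all $p\ge1$ and $c\ge0$, some connected graph of cycle rank $c$ has $p_n=p$ and $m_n=Z(\mathcal G)=p+c$.
\item For every $c\ge1$, some connected graph of cycle rank $c$ with $n=3c+2$ nodes has $\dim(\mathcal G)=Z(\mathcal G)=2$ and $m_n\ge(c-1)/6$.
\end{enumerate}
\end{prop}
\begin{proof}
1) Take nodes $a_0,\dots,a_c$ and $b_1,\dots,b_c$, with a triangle on $\{a_{i-1},b_i,a_i\}$ for $1\le i\le c$. Add a node $o$ adjacent to $a_c$ and to $p$ new leaves. The graph has $n=2c+p+2$ nodes and cycle rank $c$.

One path covers all nodes except $p-1$ leaves, so $p_n\le p$. Deleting $o$ leaves $p+1$ components, so $p_n\ge p$. A partition into induced paths uses at most one edge of each triangle and at most two edges at $o$. It therefore has at least $n-c-2=p+c$ paths. Hence $p+c\le Z(\mathcal G)\le m_n\le p+c$.

2) Take the two paths
\[
u_0,u_1,\dots,u_c\quad\text{and}\quad v_0,z_1,v_1,\dots,z_c,v_c ,
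\]
and add the edges $\{u_i,v_i\}$ for $0\le i\le c$. This is a strip of $c$ pentagons, in which
\begin{gather*}
\dist(u_i,u_j)=|i-j|,\qquad \dist(u_i,v_j)=|i-j|+1,\\
\dist(v_i,v_j)=\min\{2|i-j|,\ |i-j|+2\}.
\end{gather*}
The set $\{u_0,v_0\}$ is zero forcing. The distances of $u_i$, $v_i$, and $z_i$ to $(u_0,u_c)$ are $(i,c-i)$, $(i+1,c-i+1)$, and $(i+1,c-i+2)$, respectively, and these pairs are all distinct. Both parameters equal one only for paths (see \cite{EKY}), so $\dim(\mathcal G)=Z(\mathcal G)=2$.

Suppose that $\delta_{\mathcal L}=n$, and let $W_i=\{v_{i-1},u_i,v_{i+1}\}$ for $1\le i\le c-1$. Applying (\ref{pmi}) to the member of $W_i$ that comes first in the sequence shows that some leader has a unique nearest node in $W_i$.

Each $u_j$ with $j<i$, and each $v_j$ with $j\le i-3$, is equidistant from $v_{i-1}$ and $u_i$, and is farther from $v_{i+1}$. The same holds for $z_j$ with $j\le i-3$, because it holds for both neighbors of $z_j$. Together with the mirror image of this argument, this leaves only the following candidates for that leader:
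\[
u_i,\qquad v_{i-2},\dots,v_{i+2},\qquad z_{i-2},\dots,z_{i+3}.
\]
Every node is a candidate for at most six values of $i$. Thus $6|\mathcal L|\ge c-1$.
\end{proof}

\begin{remark}[Cycles That Avoid the Paths]
The proof of Lemma~\ref{cut} involves only the columns of $C$ indexed by the edges of $\mathcal P$, so the number of cuts can be bounded by their rank. This rank is $c-c'$, where $c'$ is the dimension of the cycle space of the graph left after deleting those edges. Cycles that use no edge of $\mathcal P$ therefore cost no leaders.
\end{remark}

\section{An Algorithm for Selecting the Leaders}\label{sec:alg}
The proof of Theorem~\ref{main} does not directly give an efficient method. Deciding whether $p_n=1$ is the Hamiltonian path problem, and the Hobby--Rice theorem only asserts existence. In this section, we replace the first step by an optimization over a spanning tree, and the second by a linear rounding argument in the manner of Beck and Fiala \cite{BF}.

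In a tree, a smallest path family covering at least $k$ nodes can be found by dynamic programming. Root the tree. The \emph{status} of a node records whether it is covered and, if so, whether $0$, $1$, or $2$ path edges join it to its children. For each node, status, and number of paths, store the largest number of covered nodes in its subtree. Merge the children one at a time. The edge to a child may be used if both its ends are covered and have fewer than two path edges so far, and using it lowers the number of paths by one. Each table has $O(n)$ entries, so the computation takes polynomial time.

The \emph{core} of $\mathcal G$ is its largest subgraph of minimum degree at least two. It is obtained by repeatedly deleting nodes of degree at most one. A \emph{branch node} is a node of degree at least three in the core. Splitting the edge sequence of each path of a family at the branch nodes interior to that path divides the edges into \emph{segments}.

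\begin{lem}\label{segment}
There are at most $2c$ branch nodes. Moreover, $C_e=0$ for every edge outside the core, and all core edges of one segment have the same column $C_e$.
\end{lem}
\begin{proof}
If $c=0$, the core is empty. Otherwise it is connected and has cycle rank $c$, so its degrees satisfy $\sum_i(\deg i-2)=2c-2$. This bounds the number of branch nodes.

Every cycle lies in the core, which proves the second claim. Every path between two core nodes also lies in the core, since adding it keeps all degrees at least two. Hence the core edges of a segment are consecutive. Two consecutive ones meet at a node of core degree two. Any cycle therefore uses neither of them, or traverses both in the same direction, so their columns agree.
\end{proof}

\begin{algorithm}[t]
\caption{Selecting leaders with $\delta_{\mathcal L}\ge k$}\label{alg}
\begin{algorithmic}[1]
\small
\State In a spanning tree, find a smallest path family $\mathcal P$ covering at least $k$ nodes
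\State Divide its edges into segments $S_1,\dots,S_r$, and set $y=0$
\State Put $b_a=\sum_{e\in S_a}C_e$ for $a=1,\dots,r$
\State Find a vertex $\theta$ of $\{\theta\in[-1,1]^r:\sum_a\theta_ab_a=0\}$
\For{$a=1,\dots,r$}
\If{$|\theta_a|=1$}
\State Set $y\equiv\theta_a$ on $S_a$
\Else
\State Choose $e\in S_a$ and $y_e\in[-1,1]$ so that, with $y=1$ before $e$ and $y=-1$ after $e$ in $S_a$, the mean of $y$ over the core edges of $S_a$ is $\theta_a$\label{switch}
\State Cut $e$
\EndIf
\EndFor
\State Cut the first edge of every segment that does not begin a path of $\mathcal P$, unless it is already cut\label{joint}
\State \textbf{return} one end of each resulting path: the last node if $y\equiv-1$ on its edges, and the first node otherwise
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{algprop}
For a connected undirected graph and $1\le k\le n$, Algorithm~\ref{alg} runs in polynomial time and returns a set $\mathcal L$ with $\delta_{\mathcal L}\ge k$ and $|\mathcal L|\le m_k+4c$. In particular, it solves (\ref{mk}) exactly on trees.
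\end{prop}
\begin{proof}
Cutting the non-tree edges of an optimal path family of $\mathcal G$ gives a family in the spanning tree. Hence $|\mathcal P|\le p_k+c$.

The polytope contains $0$, and a vertex can be found in polynomial time by linear programming. At a vertex, the vectors $b_a$ with $|\theta_a|<1$ are linearly independent. So there are at most $c$ such indices, and each corresponding segment contains a core edge. Line~\ref{switch} can be carried out: as the point where $y$ changes sign moves through the core edges, their mean increases continuously from $-1$ to $1$.

By Lemma~\ref{segment}, $\sum_{e\in S_a}y_eC_e=\theta_ab_a$ for every $a$, so $Cy=0$. Line~\ref{joint} makes at most $2c$ cuts, since each branch node lies on at most one path. After all cuts, the edges of each path lie in one segment and carry a constant value $y=\pm1$. Lemmas~\ref{perturb} and~\ref{height} now give $\delta_{\mathcal L}\ge k$. Finally, by Theorem~\ref{main},
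\[
|\mathcal L|\le|\mathcal P|+3c\le p_k+4c\le m_k+4c. \qedhere
\]
\end{proof}

\section{The Cost of Distance-Based Leader Selection}\label{sec:cost}
The condition $\delta_{\mathcal L}=n$ is only sufficient for controllability under unknown weights. The true optimum is
\[
\sigma=\min\{|\mathcal L|:\ \rank(\Gamma)=n\text{ for all positive }w\}.
\]
Zero forcing sets are feasible in this problem \cite{MZC}, so $\sigma\le Z(\mathcal G)$. The converse result of \cite{MZC} allows arbitrary diagonal entries and arbitrary signs, so it gives no lower bound for Laplacians with positive weights. We prove such a bound directly. The step from a strict Hall condition to a two-coloring is an idea from hypergraph coloring \cite{Lovasz,Seymour}.

\begin{lem}\label{necessary}
If $\rank(\Gamma)=n$ for all positive weights, then $V$ can be partitioned into $|\mathcal L|$ paths, each starting at a leader.
\end{lem}
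\begin{proof}
Consider the path families with one path starting at each leader in which only the last node of a path may have an uncovered neighbor. The one-node paths at the leaders form such a family. Choose one whose set $S$ of covered nodes is largest, and suppose that $W=V\setminus S$ is nonempty. We construct weights with $\rank(\Gamma)<n$.

\emph{Step 1: a strict Hall condition.} Let $Y$ be the set of nodes of $S$ that have a neighbor in $W$. It is nonempty and consists of last nodes. For $X\subseteq Y$, let $N(X)$ be the set of neighbors of $X$ in $W$. We claim that
\begin{equation}\label{hall}
|N(X)|>|X|\quad\text{for all nonempty }X\subseteq Y .
\end{equation}
Otherwise, take an inclusion-minimal nonempty $X$ with $|N(X)|\le|X|$. Then $|N(X)|\ge|X|$, by the definition of $Y$ if $|X|=1$, and by minimality if $|X|>1$. Minimality also gives Hall's condition for the proper subsets of $X$. So there is a perfect matching between $X$ and $N(X)$. Extending the paths along this matching covers all neighbors of $X$ and enlarges $S$, a contradiction.

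\emph{Step 2: signs.} Let $M$ be a $Y\times W$ matrix with algebraically independent positive entries at adjacent pairs and zeros elsewhere. By (\ref{hall}) and Hall's theorem, $Y$ can be matched into $W\setminus\{j\}$ for each $j\in W$. Thus $M$ has full row rank even after any one column is deleted. For each $j$, some vector in the kernel of $M$ is therefore nonzero at $j$. A generic combination of these vectors gives $z\in\mathbb R^W$ with $Mz=0$ and no zero entry.

\emph{Step 3: an eigenvector.} Partition $W$ into \emph{parts}, namely the components of the two subgraphs induced by $\{z>0\}$ and $\{z<0\}$. A \emph{boundary edge} is an edge leaving a part. It either joins $Y$ to $W$ or joins two parts of opposite signs. Put $\kappa_{ij}=M_{ij}|z_j|$ on a boundary edge with $i\in Y$ and $j\in W$, and $\kappa_{ij}=1$ on the other boundary edges. For $j\in W$, let $g_j$ be the sum of $\kappa$ over the boundary edges at $j$.

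For a part $U$, let $\varepsilon_U$ be the sign of $z$ on $U$, and let $L_U$ be the unit-weight Laplacian of the subgraph induced by $U$. Since $\mathcal G$ is connected, the restriction $g_U$ is nonnegative and nonzero. Since $U$ is connected,
\[
\lim_{\lambda\downarrow0}\ \lambda(\lambda I-L_U)^{-1}g_U=\frac{\mathbf 1^{T}g_U}{|U|}\,\mathbf 1 .
\]
Hence we may fix $\lambda>0$ such that $(\lambda I-L_U)^{-1}g_U$ exists and is entrywise positive for every part. Define $\xi\in\mathbb R^V$ by
\[
\xi=0\text{ on }S,\qquad \xi_U=\varepsilon_U(\lambda I-L_U)^{-1}g_U .
\]
The ends of each boundary edge have different values of $\xi$. Give that edge the weight $\kappa_{ij}/|\xi_i-\xi_j|$, and give every other edge the weight $1$.

For $j$ in a part $U$, the difference $\xi_j-\xi_i$ has sign $\varepsilon_U$ on every boundary edge at $j$. Therefore
\[
(L\xi)_j=(L_U\xi_U)_j+\varepsilon_Ug_j=\lambda\xi_j .
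\]
For $i\in Y$, we have $(L\xi)_i=-\sum_jM_{ij}z_j=0$. For $i\in S\setminus Y$, the vector $\xi$ vanishes at $i$ and at all its neighbors. Thus $L\xi=\lambda\xi$. Since $L$ is symmetric and $\xi\neq0$ vanishes on $\mathcal L$, we get $\xi^{T}\Gamma=0$. This contradicts the hypothesis, so $S=V$.
\end{proof}

\begin{theorem}\label{cost}
Every connected undirected graph of cycle rank $c$ satisfies
\[
p_n\le\sigma\le Z(\mathcal G)\le m_n\le p_n+c .
\]
In particular, $m_n\le\sigma+c$. For every $c\ge0$, some connected graph of cycle rank $c$ has $m_n=\sigma+c$.
\end{theorem}
\begin{proof}
The four inequalities follow from Lemma~\ref{necessary}, from \cite{MZC}, from (\ref{known}), and from Theorem~\ref{main}, respectively.

For equality, we use the graph of \cite[Remark 3.13]{EKY}, in which $c$ four-cycles share the middle node of a three-node path. It has cycle rank $c$, zero forcing number $c+1$, and metric dimension $2c+1$ (see also \cite{BDPP}). Hence $\sigma\le c+1$, while $m_n\ge2c+1$ by (\ref{known}).
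\end{proof}

Thus no test of complete controllability under all positive weights can save more than $c$ leaders over the distance test. On trees, the distance test loses nothing, and Algorithm~\ref{alg} with $k=n$ returns a leader set of size $\sigma$. On any connected undirected graph, the proof of Proposition~\ref{algprop} shows that it returns at most $p_n+4c\le\sigma+4c$ leaders. These statements compare numbers of leaders. We do not claim that a given optimal set can be made to pass the distance test by adding $c$ nodes to it.

\section{Conclusion}\label{sec:conc}
We showed that, on connected undirected graphs, the distance-based leader selection problem has the same optimal value as a path covering problem, up to an additive error of at most the cycle rank. For complete controllability under all positive weights, the same quantity bounds the excess over the true optimum. Both bounds are attained for every cycle rank, and on trees the problem is solved exactly in polynomial time. Our polynomial-time construction turns a given path family into a leader set with at most $3c$ cuts, whereas $c$ cuts always suffice. We do not know whether a solution with $c$ cuts can always be found in polynomial time.

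\begin{thebibliography}{99}
\bibitem{Rahmani} A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, ``Controllability of multi-agent systems from a graph-theoretic perspective,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~162--186, 2009.
\bibitem{Liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.
\bibitem{MZC} N. Monshizadeh, S. Zhang, and M. K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~2562--2567, 2014.
\bibitem{Zhang} S. Zhang, M. Cao, and M. K. Camlibel, ``Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~745--750, 2014.
\bibitem{YAE} A. Y. Yaz{\i}c{\i}o\u{g}lu, W. Abbas, and M. Egerstedt, ``Graph distances and controllability of networks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~4125--4130, 2016; arXiv:1608.04309.
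\bibitem{Waarde} H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~6266--6277, 2017.
\bibitem{Survey} L. Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{Shabbir} M. Shabbir, W. Abbas, A. Y. Yaz{\i}c{\i}o\u{g}lu, and X. Koutsoukos, ``Computation of the distance-based bound on strong structural controllability in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, 2023; arXiv:1909.03565.
\bibitem{YSAK} Y. Yaz{\i}c{\i}o\u{g}lu, M. Shabbir, W. Abbas, and X. Koutsoukos, ``Strong structural controllability of networks: Comparison of bounds using distances and zero forcing,'' \emph{Automatica}, vol.~146, 110562, 2022; see also arXiv:2008.07495, Theorem 3.4.
\bibitem{EKY} L. Eroh, C. X. Kang, and E. Yi, ``A comparison between the metric dimension and zero forcing number of trees and unicyclic graphs,'' \emph{Acta Math. Sin. (Engl. Ser.)}, vol.~33, pp.~731--747, 2017; arXiv:1408.5943.
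\bibitem{BDPP} N. Bousquet, Q. Deschamps, A. Parreau, and I. M. Pelayo, ``Metric dimension on sparse graphs and its applications to zero forcing sets,'' arXiv:2111.07845.
\bibitem{CRC} ``A proof of the cycle rank conjecture for metric dimension and zero forcing number,'' preprint, arXiv:2612.46608.
\bibitem{CFH} D. Chakraborty, F. Foucaud, and A. Hakanen, ``Distance-based (and path-based) covering problems for graphs of given cyclomatic number,'' \emph{Discrete Math.}, vol.~348, 114595, 2025.
\bibitem{HR} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, pp.~665--670, 1965.
\bibitem{AIM} AIM Minimum Rank--Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol.~428, pp.~1628--1648, 2008.
\bibitem{Barioli} F. Barioli \emph{et al.}, ``Zero forcing parameters and minimum rank problems,'' \emph{Linear Algebra Appl.}, vol.~433, pp.~401--411, 2010.
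\bibitem{AW} N. Alon and D. B. West, ``The Borsuk--Ulam theorem and bisection of necklaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~98, pp.~623--628, 1986.
\bibitem{Woude} J. W. van der Woude, ``On the structure at infinity of a structured system,'' \emph{Linear Algebra Appl.}, vol.~148, pp.~145--169, 1991.
\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, pp.~1--8, 1981.
\bibitem{Lovasz} L. Lov\'asz, ``A generalization of K\H{o}nig's theorem,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~21, pp.~443--446, 1970.
\bibitem{Seymour} P. D. Seymour, ``On the two-colouring of hypergraphs,'' \emph{Quart. J. Math. Oxford}, vol.~25, pp.~303--312, 1974.
\end{thebibliography}

\end{document}
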